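# Model Chunking Provably Accelerates Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning (DL) replaces the server by gossip. In Shatter, proposed by Biswas et al., each of $n$ nodes cuts its model into $k$ chunks, and each chunk travels to $r$ random peers. However, the known non-convex rates for chunked gossip do not improve with $k$, and we show that the published convergence theorem for Shatter fails for $k\ge2$. We introduce *anchored aggregation*, which needs no additional communication. It restores the published rate and then improves it: the network behaves as if its degree were of order $\min\{n,rL/L_c\}$, where $L$ is the smoothness constant and $L_c\le L$ measures smoothness along two chunks. For curvature spread over many coordinates, random chunking gives $L_c=O(L/k)$. The transient time then falls from $O(n^3/r^2)$ to $O(n+n^3/(kr)^2)$ at the same bandwidth. Lower bounds show that this gain is tight for our method and that decentralized SGD on whole models cannot match it.

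## 1 Introduction

In DL, nodes alternate stochastic gradient steps with averaging among a few neighbors [4]. Partial averaging leaves them with different models, which adds a *drift term* to the rate of centralized SGD. The number of rounds after which the statistical term dominates is the *transient time*. Epidemic Learning (EL) redraws $r$ neighbors in every round and has transient time $O(n^3/r^2)$ [3].

Shatter [1] sends different chunks of a model to different peers through virtual nodes. Its purpose is privacy, but its experiments also show accuracy increasing with the number $k$ of chunks. Its convergence theorem contains no such effect. The recent Mosaic Learning framework [2] proves the rate of EL for every $k$, and examines the benefit of chunking numerically on identical quadratic losses. To our knowledge, no non-convex rate for these protocols improves with $k$.

We prove such a rate using three ingredients. An *anchor*, a slow average of a node's past models, compensates for the varying number of received chunks. *Chunk smoothness* measures how a loss reacts when only two chunks move. An *exchangeability argument* shows that this constant controls the gradient bias, although gossip perturbs all chunks at once.

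Our contributions are the following.

- We give a counterexample to Theorem 1 of [1] (Section 3) and a corrected aggregation rule (Section 4).
- Under the hypotheses of that theorem, we reduce its drift term by a factor $\kappa^{1/3}$, where $\kappa=\min\{1/r,\ L_c/(rL)+1/n\}$. With several local steps, this uses a damped local stepsize (Section 5.1).
- We bound $L_c$ for the random chunking that Shatter already uses (Section 5.2).
- We prove that the dependence on $L_c$ and $r$ is tight for our method, and we separate it from whole-model decentralized SGD on every topology of degree $r$ (Section 5.3).

## 2 Background and Preliminaries

### 2.1 Shatter

There are $n\ge2$ real nodes (RNs) with losses $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1n\sum_if_i$. The coordinates are partitioned into $k$ nonempty chunks, with projectors $P_1,\dots,P_k$. The virtual nodes (VNs) form the set $\mathcal V=[n]\times[k]$, of size $N=nk\ge4$. The VN $v=(i,s)$ carries chunk $s$ of RN $i$. We write $i(v)=i$, $P_v=P_s$ and $\mathcal V_i=\{i\}\times[k]$.

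In one *exchange*, a simple $r$-regular graph on $\mathcal V$, with $r\ge2$, is drawn independently of the past. Each VN sends its chunk to its neighbors, which hand it to their own RNs. The graph is uniform in [1]. We only require its law to be invariant under permutations of $\mathcal V$.

For inputs $x_1,\dots,x_n$, the aggregation rule analyzed in [1] is
$$x_i^+=\frac1r\sum_{v\in\mathcal V_i}\ \sum_{w\sim v}P_wx_{i(w)}.\tag{1}$$
A round consists of $H$ local SGD steps and one exchange.

### 2.2 Assumptions and Known Rates

We keep the hypotheses of [1].

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz. All nodes start at $\theta^0$, and $f(\theta^0)-\inf f\le F_0$ with $F_0>0$.

**Assumption 2.** Given the past, the stochastic gradients of a local step are unbiased and independent across nodes. Their variance, averaged over the nodes, is at most $\sigma^2$.

**Assumption 3.** For all $\theta$, $\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\zeta^2$.

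Let $\bar\theta^t$ be the average model in round $t$. Set $\nu^2=\zeta^2+\sigma^2/H$ and
$$G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar\theta^t)\|^2,\qquad 
\mathcal B(\kappa)=\sqrt{\frac{LF_0\sigma^2}{nHT}}+\frac{LF_0}{T}+\kappa^{1/3}\Big(\frac{LF_0\nu}{T}\Big)^{2/3}.$$
The first two terms are the rate of centralized minibatch SGD, and the third is the drift term. Treating $L,F_0,\sigma,\zeta,H$ as constants, the transient time is $O(n+n^3\kappa^2)$.

Theorem 1 of [1] claims $G_T=O(\mathcal B(1))$ when its contraction parameter is bounded away from $1$, as it is for large $n$. For $H=1$, EL on regular graphs achieves $O(\mathcal B(1/r))$ [3], and Mosaic Learning matches the rates of EL for every $k$ [2].

## 3 Motivation behind Anchored Shatter

Three observations guide the design.

**1) The analyzed rule does not converge.** Rule (1) preserves the average, but it does not map equal models to equal models, because an RN need not receive exactly $r$ copies of each chunk. The contraction lemma of [1] reduces to inputs of mean zero, which is invalid for this reason. The theorem fails as well.

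**Proposition 1.** *Let $k\ge2$, $n>kr$, $H=1$ and $T\ge3$. There is an instance with $L=2$, $F_0=1/2$ and $\sigma=\zeta=0$ on which rule (1) has $G_T\ge1/4$ for every constant stepsize.*

The bound claimed in [1] is $O(1/T)$ here. Appendix A.1 contains the proof.

**2) Renormalizing moves the average.** The implementation in [1] divides by the number of available copies. This preserves consensus but perturbs the average. For the analogous rule EL-Local, the known leading term has $\sigma^2+O(\zeta^2/r)$ in place of $\sigma^2$ [3]. We want to avoid this loss.

**3) The distance between models does not reveal the benefit.** Each coordinate is averaged over about $r$ nodes, whatever $k$ is. A direction spread over all chunks is averaged over about $kr$ nodes. To capture this, we must estimate the gradient error directly.

## 4 Design of Anchored Shatter

**Model aggregation.** RN $i$ stores an anchor $a_i\in\mathbb R^d$, which it never transmits. We replace (1) by
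$$x_i^+=a_i+\frac1N(x_i-a_i)+\frac{N-1}{Nr}\sum_{v\in\mathcal V_i}\ \sum_{w\sim v}P_w\big(x_{i(w)}-a_i\big).\tag{2}$$
The receiver needs the index of each chunk, but not the identity of its sender. The anchor absorbs any missing or excess weight. The self-weight $1/N$ makes $x_i^+$ an exactly unbiased estimate of the network average.

**Workflow.** The parameters are a stepsize $\gamma$, a local damping $\alpha\in[0,1]$, an anchor rate $\beta$, and a number $m$ of exchanges per round. The default is $m=1$. Starting from $\theta_i^0=a_i^0=\theta^0$, round $t$ has three steps.

1. *Local training.* Set $\tilde\theta_i^{t,0}=\theta_i^t$. For $0\le h<H$, draw a stochastic gradient $g_i^{t,h}$ at $\tilde\theta_i^{t,h}$ and set $\tilde\theta_i^{t,h+1}=\tilde\theta_i^{t,h}-\frac{\alpha\gamma}{H}g_i^{t,h}$. Let $\hat\theta_i^t=\theta_i^t-\frac\gamma H\sum_{h<H}g_i^{t,h}$.
2. *Exchange.* Starting from $\hat\theta^t$, apply (2) $m$ times, with fresh graphs and anchors $a^t$. The result is $\theta^{t+1}$.
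3. *Anchor update.* Set $a_i^{t+1}=(1-\beta)a_i^t+\beta\theta_i^{t+1}$.

The choice $\alpha=1$ gives the local steps of [1]. Using a smaller local stepsize is a standard device [14]. If $H=1$, then $\alpha$ has no effect and we take $\alpha=0$.

## 5 Theoretical Analysis

### 5.1 Convergence of Anchored Shatter

**Definition 1 (Chunk smoothness).** A number $L_c\ge0$ is a *chunk smoothness constant* if there are symmetric matrices $S_i$ such that
$$\big|\langle\nabla f_i(x+h)-\nabla f_i(x)-S_ih,\ h\rangle\big|\le L_c\|h\|^2\tag{3}$$
for all $i$, all $x$, and all $h$ supported on at most two chunks.

This adds no assumption, since $L_c=L$ with $S_i=0$ is always valid. The matrices $S_i$ let us discard quadratic terms such as weight decay. Define
$$\kappa=\min\Big\{\frac1r,\ \frac{L_c}{rL}+\frac1n\Big\}.$$

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $1\le m\le n/2$, $0<\gamma\le1/(4000L)$, $\beta=200\gamma L$, and $\kappa_*=\alpha^2+mr^{1-m}\kappa$. Then, with an absolute implied constant,*
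$$G_T=O\Big(\frac{F_0}{\gamma T}+\frac{\gamma L\sigma^2}{nH}+\kappa_*\gamma^2L^2\nu^2\Big),$$
*and a suitable constant $\gamma$ gives $G_T=O(\mathcal B(\kappa_*))$. In particular, for $m=1$ and $\alpha^2\le\kappa$,*
$$G_T=O\left(\sqrt{\frac{LF_0\sigma^2}{nHT}}+\frac{LF_0}{T}+\Big(\frac{L_c}{rL}+\frac1n\Big)^{1/3}\Big(\frac{LF_0(\zeta+\sigma/\sqrt H)}{T}\Big)^{2/3}\right).$$

Appendix A.2 contains the proof, whose main step is Lemma 3.

*Remark 1.* With $m=\alpha=1$, we obtain the rate claimed in [1]. With $\alpha^2\le\kappa$, the bound is at most $O(\mathcal B(1/r))$ for every smooth loss. If $L_c=O(L/k)$, the transient time is $O(n+n^3/(kr)^2)$. If moreover $kr\ge n$ and $H\zeta^2=O(\sigma^2)$, the drift term is bounded by a weighted geometric mean of the other two terms, up to a constant. The centralized rate then holds for every $T$, without logarithmic factors, even for $r=2$.

For smaller $k$, repeated exchanges remove the drift term at a logarithmic price. To compare equal budgets, call $H$ gradients per node and one exchange a *slot*.

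**Corollary 1.** *Let $\sigma>0$ and $\Gamma=n\kappa(1+H\zeta^2/\sigma^2)$. Let $m$ be the least positive integer with $m^2r^{1-m}\Gamma\le2$, and suppose $m\le n/2$. Within $T\ge2m$ slots, Anchored Shatter attains an average expected squared gradient norm of*
$$O\left(\sqrt{\frac{LF_0\sigma^2}{nHT}}+\frac{LF_0}{T}\log_r(r+\Gamma)\right).$$

*Proof.* Run $\lfloor T/(2m)\rfloor$ rounds with $\alpha=0$, $mH$ gradients and $m$ exchanges. Then $\kappa_*\nu^2\le2\sigma^2/(nmH)$, so the drift term is dominated as in Remark 1. Finally, $m=O(\log_r(r+\Gamma))$. ∎

### 5.2 Guarantees for Random Chunking

**Proposition 2.** *Suppose the left side of (3) is at most $h^\top C_ih$ for all $x,h\in\mathbb R^d$, where $0\preceq C_i\preceq LI$ and the diagonal entries of $C_i$ are at most $\mu>0$. Partition the coordinates uniformly at random into $k\ge2$ equal chunks. With probability at least $1-\delta$, one may take*
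$$L_c=\max\{11L/k,\ \mu\log_2(nk^2d/\delta)\}.$$

Appendix A.3 contains the proof.

*Remark 2.* Consider $f_i(\theta)=\mathbb E_{(z,y)\sim D_i}\,\ell(\langle z,\theta\rangle,y)$ with $|\ell''|\le1$ and $z\in[-1,1]^d$, where $\ell$ need not be convex. Take $C_i=\mathbb E zz^\top$, $\mu=1$ and the usual constant $L=\max_i\|C_i\|$. If $\|\mathbb Ez\|^2=\Omega(d)$, as for uncentered pixel intensities, then $L=\Omega(d)$. Hence $L_c=O(L/k)$ for all $k\le d/\log(nd/\delta)$.

### 5.3 Lower Bounds

**Theorem 2.** *Let $H=m=1$, $T\ge4$, $d>k$ and $q\in[k]$. For all $L,F_0,\sigma,\gamma>0$, there is an instance with $\zeta=0$ and $L_c\le L/q$ on which the following hold, with an absolute constant $c>0$.*

*(a) Anchored Shatter with stepsize $\gamma$ and any $\beta$ has*
$$G_T\ge c\min\big\{LF_0,\ (qr)^{-1/3}(LF_0\sigma/T)^{2/3}\big\}.$$

*(b) Consider $\theta_i^{t+1}=\sum_jp^t_{ij}(\theta_j^t-\gamma g_j^t)$, where the matrices $p^t$ are doubly stochastic, independent of the gradient noise, and have at most $r+1$ nonzero entries per row. This method has*
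$$G_T\ge c\min\big\{LF_0,\ r^{-1/3}(LF_0\sigma/T)^{2/3}\big\}.$$

Appendix A.4 contains the proof.

*Remark 3.* Part (a) matches the factor $(L_c/(rL))^{1/3}$ of Theorem 1 throughout the range $L/k\le L_c\le L$. For $\zeta=0$, the contribution of $1/n$ is dominated by the centralized terms. Part (b) covers EL on regular graphs. On the class $L_c\le L/k$ with $kr\le n$, chunking therefore shortens the worst-case transient time by a factor of order $k^2$.

### 5.4 Overhead of Anchored Shatter

Each RN stores one more vector and spends $O(rd)$ operations per exchange. For $m=1$, the number, size and routing of messages are those of Shatter. Any privacy property that depends only on who receives which chunk is unchanged. We make no further privacy claim.

## 6 Related Work

**Decentralized SGD and fragmentation.** The closest works are [1–3]. Koloskova et al. [5] treat changing doubly stochastic matrices. Takezawa et al. [6] sharpen the drift term using the full spectrum of a fixed matrix. Theorem 2(b) shows that no refinement for whole-model decentralized SGD of degree $r$ can match our bound. Push-sum [15] handles unbalanced gossip by transmitting auxiliary weights, which (2) avoids.

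**Faster methods.** On well-connected graphs, momentum tracking has transient time $O(n^{5/3})$ [9]. Gradient accumulation with repeated gossip reaches $n$ up to logarithmic factors [7, 8]. Corollary 1 borrows that device, and chunking replaces $n$ by $n\kappa$ inside the logarithm. Moshpit SGD [10] uses chunks to run all-reduce within groups. It requires sending designated chunks to designated peers, whereas Shatter assigns chunks before the graph is drawn.

**Compression and curvature.** The anchor resembles the shifts of DIANA [13], although here the sender does not know it. Block smoothness is classical in coordinate descent [21], and smoothness matrices have been used for sparsification [12]. Gruntkowska et al. [11] exploit cancellation between different pieces of a model sent by a server. Zhu et al. [19] interpret disagreement between nodes as a smoothing of the loss.

**Proof techniques.** We use Stein's exchangeable pairs [16], the spectral gap of random transpositions [17], and a matrix Chernoff bound [18]. Piecewise quadratic hard instances come from lower bounds for local SGD [20].

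## 7 Final Remarks

Anchoring gives Shatter a valid convergence theorem, in which chunking acts like an increase in degree at no cost in bandwidth.

**Choosing $k$.** In the setting of Proposition 2, the bound improves until $k$ reaches about $\min\{n/r,\ L/(\mu\log(nd))\}$. Some spreading of curvature is necessary: Theorem 2(a) with $q=1$ rules out a gain for our method on arbitrary smooth losses.

**Limitations.** Our guarantee concerns rule (2) and, as in [1], the average model. It does not cover the renormalized rule used in the experiments of [1]. The lower bounds concern the stated algorithms and the noise part of the drift term. We have not optimized constants or run experiments.

## A Postponed Proofs

For a family $x=(x_i)_{i\in[n]}$, write $\bar x=\frac1n\sum_ix_i$ and $\mathsf V(x)=\frac1n\sum_i\|x_i-\bar x\|^2$.

### A.1 Proof of Proposition 1

Let coordinate $1$ belong to chunk $1$. Take $f_i(\theta)=\phi(\theta(1)-\Lambda)$, where $\phi(x)=\frac12x^2+\frac12x_+^2$ and $\Lambda>2r$. Start from $\theta^0(1)=\Lambda-1$. Put $x_i^t=\theta_i^t(1)-\Lambda$, and let $\eta$ be the stepsize. We have $|\phi'(x)|\ge|x|$. Since (1) preserves the average,
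$$\bar x^{t+1}=(1-\eta)\bar x^t-\frac\eta n\sum_i(x_i^t)_+ .$$
If $\eta\le1/(2T)$, then $\bar x^t\le-(1-\eta)^t\le-1/2$ for all $t<T$, and we are done.

Suppose $\eta>1/(2T)$. Every $r$-regular graph on $nk$ vertices has an independent set of size $k$, because $n\ge r+1$. Label this set by $\mathcal V_1$, and label its at most $kr\le n-1$ neighbors by VNs that carry chunk $2$. Thus, with probability at least $1/N!$, RN $1$ receives no copy of chunk $1$ in the first exchange.

Since $nr$ copies are delivered, some RN $i$ then receives at least $r+1$, and
$$x_i^1\ge(1+1/r)(\Lambda-1)-\Lambda\ge\Lambda/r-2.$$
As $\bar x^1=\eta-1$, on this event $\bar x^2\le-(\Lambda/r-2)/(2nT)$. A large $\Lambda$, chosen independently of $\eta$, gives $G_T\ge1/4$. ∎

### A.2 Proof of Theorem 1

We first prove three lemmas about a single exchange. Let $\omega=(N-1)/(Nr)$ and
$$M_{vw}=\tfrac1N\mathbf 1_{v=w}+\omega\mathbf 1_{v\sim w},\qquad E_{vw}=M_{vw}-\tfrac1N .$$
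The matrix $M$ is symmetric and doubly stochastic. The matrix $E$ has zero diagonal and zero row and column sums. Since $\mathbb P(v\sim w)=r/(N-1)$ for $v\ne w$, we have $\mathbb EE=0$.

**Lemma 1.** *For deterministic vectors $Y_{vw}$,*
$$\mathbb E\Big\|\sum_{v\ne w}E_{vw}Y_{vw}\Big\|^2\le\frac1{Nr}\sum_{\{v,w\}}\|Y_{vw}+Y_{wv}\|^2\le\frac2{Nr}\sum_{v\ne w}\|Y_{vw}\|^2 .$$

*Proof.* For an unordered pair $e=\{v,w\}$, put $Y_e=Y_{vw}+Y_{wv}$. Direct computation gives $\mathbb EE_e^2=\lambda_0=(N-1-r)/(N^2r)$. By invariance, $\mathbb EE_eE_{e'}$ takes one value $\lambda_1$ when $|e\cap e'|=1$ and one value $\lambda_2$ when $e\cap e'=\emptyset$. The zero row sums give
$$\lambda_0+(N-2)\lambda_1=0,\qquad 2\lambda_1+(N-3)\lambda_2=0.$$

Let $\Sigma=\sum_e\|Y_e\|^2$ and $Q=\sum_v\|\sum_{e\ni v}Y_e\|^2$. Cauchy–Schwarz gives $\|\sum_eY_e\|^2\le NQ/4$. The second moment equals
$$\lambda_0\Sigma+\lambda_1(Q-2\Sigma)+\lambda_2\Big(\Big\|\sum_eY_e\Big\|^2-Q+\Sigma\Big)\le\lambda_0\Big(\frac{N-1}{N-3}\Sigma-\frac{Q}{2(N-3)}\Big).$$
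This is at most $\Sigma/(Nr)$, because $r\ge2$. ∎

Fix the inputs $x$ and anchors $a$. Define
$$y_{iw}=P_w(x_{i(w)}-a_i),\qquad R_i=\frac1n\sum_j\|x_j-a_i\|^2,$$
$$R(x,a)=\frac1n\sum_iR_i=\mathsf V(x)+\mathsf V(a)+\|\bar x-\bar a\|^2.$$
Then $\sum_wy_{iw}=n(\bar x-a_i)$ and $\sum_w\|y_{iw}\|^2=nR_i$. Rule (2) reads
$$x_i^+=a_i+\sum_{v\in\mathcal V_i}\sum_wM_{vw}y_{iw}=\bar x+e_i,\qquad e_i=\sum_{v\in\mathcal V_i}\sum_wE_{vw}y_{iw}.\tag{4}$$

**Lemma 2.** *We have $\mathbb Ex_i^+=\bar x$ and $\mathbb E\|e_i\|^2\le R_i/r$. Moreover,*
$$\mathbb E\mathsf V(x^+)\le\frac{R(x,a)}r,\qquad\mathbb E\|\bar x^+-\bar x\|^2\le\frac{2\mathsf V(a)}{nr}.$$

*Proof.* Unbiasedness follows from (4). Apply Lemma 1 with $Y_{vw}=\mathbf 1_{v\in\mathcal V_i}y_{iw}$. Distinct VNs of one RN carry disjoint chunks, so $Y_{vw}\perp Y_{wv}$. Hence $\mathbb E\|e_i\|^2\le knR_i/(Nr)=R_i/r$. Also $\mathsf V(x^+)\le\frac1n\sum_i\|e_i\|^2$.

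Because the columns of $E$ sum to zero,
$$n(\bar x^+-\bar x)=\sum_{v,w}E_{vw}P_w(\bar a-a_{i(v)}).$$
Apply Lemma 1 again, using $\sum_{v,w}\|P_w(\bar a-a_{i(v)})\|^2=nN\mathsf V(a)$. ∎

**Lemma 3.** *Let $\Phi=\frac1n\sum_i\nabla f_i(x_i^+)$. Then*
$$\mathbb E\|\Phi-\nabla f(\bar x^+)\|^2\le33\,\kappa L^2R(x,a).$$

*Proof.* Write $R=R(x,a)$. Condition on the isomorphism class of the graph. The graph is then a uniform relabeling of a fixed graph, so Lemmas 1 and 2 still apply.

*Step 1: splitting the error.* Fix $i$ and write $y_w=y_{iw}$. Let $J=\mathcal V\setminus\mathcal V_i$ and $c_w=\sum_{v\in\mathcal V_i}E_{vw}$. Let $\bar c$ and $\bar y$ be the averages of $c_w$ and $y_w$ over $J$. Since $\sum_wc_w=0$, we have $e_i=e'+e''$, where
$$e'=\sum_{w\in J}(c_w-\bar c)y_w,\qquad e''=\sum_{v,w\in\mathcal V_i}E_{vw}(y_w-\bar y).$$
For distinct $v,w\in\mathcal V_i$, orthogonality gives $\|y_v+y_w-2\bar y\|^2\le2\|y_v\|^2+2\|y_w\|^2+8\|\bar y\|^2$. Also $k\bar y=\frac1{n-1}\sum_{j\ne i}(x_j-a_i)$, so $k^2\|\bar y\|^2\le2R_i$. By Lemma 1 and $4(k-1)\le k^2$,
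$$\mathbb E\|e''\|^2\le\frac{2(k-1)\|x_i-a_i\|^2+4k(k-1)\|\bar y\|^2}{Nr}\le\frac{2}{nr}\big(\|x_i-a_i\|^2+R_i\big).$$
Since $\frac1n\sum_i\|x_i-a_i\|^2\le2R$, the average of this bound over $i$ is at most $6R/(nr)\le3R/n$.

*Step 2: an exchangeable pair.* Draw $w,w'$ independently and uniformly from $J$, and swap these two labels in the graph. This swaps $c_w$ and $c_{w'}$, leaves $e''$ unchanged, and replaces $e'$ by $e'+\Delta$, where
$$\Delta=(c_{w'}-c_w)(y_w-y_{w'}).$$
The pair $(e',e'+\Delta)$ is exchangeable, and $\Delta$ is supported on at most two chunks. Averaging over $w,w'$ gives $\mathbb E[\Delta\mid\text{graph}]=-\lambda e'$, with $\lambda=2/|J|$. Hence, for any map $\Psi:\mathbb R^d\to\mathbb R^d$,
$$\mathbb E\langle\Psi(e'+\Delta)-\Psi(e'),\Delta\rangle=-2\,\mathbb E\langle\Psi(e'),\Delta\rangle=2\lambda\,\mathbb E\langle\Psi(e'),e'\rangle.\tag{5}$$
Taking $\Psi$ to be the identity gives $\mathbb E\|\Delta\|^2=2\lambda\mathbb E\|e'\|^2$. Invariance under the swap also gives $0=\mathbb E\langle e'',\Delta\rangle=-\lambda\mathbb E\langle e'',e'\rangle$. Thus $\mathbb E\|e'\|^2\le\mathbb E\|e_i\|^2\le R_i/r$.

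*Step 3: the bias.* For $z\in\mathbb R^d$ and $t\in(0,1]$, apply (5) to $\Psi(h)=\nabla f_i(z+th)-tS_ih$. By (3), its left side is at most $tL_c\mathbb E\|\Delta\|^2$ in absolute value. Therefore
$$\big|\mathbb E\langle\nabla f_i(z+te'),e'\rangle-t\,\mathbb E\langle S_ie',e'\rangle\big|\le tL_c\,\mathbb E\|e'\|^2 .$$
Integrate over $t$. The function $\psi(z)=\mathbb Ef_i(z+e')-f_i(z)$ stays within $\frac12L_c\mathbb E\|e'\|^2$ of a constant, so $\sup\psi-\inf\psi\le L_cR_i/r$.

Since $\psi$ is $2L$-smooth, $\|\nabla\psi\|^2$ is bounded by both $4L(\psi-\inf\psi)$ and $4L(\sup\psi-\psi)$. Averaging these bounds at $z=\bar x$ gives
$$\|\mathbb E\nabla f_i(\bar x+e')-\nabla f_i(\bar x)\|^2\le2LL_cR_i/r.$$
Adding $e''$ changes the gradient by at most $L\|e''\|$. With Step 1 and Jensen's inequality,
$$\|\mathbb E\Phi-\nabla f(\bar x)\|^2\le4LL_cR/r+6L^2R/n.\tag{6}$$

*Step 4: the variance.* The walk on permutations of $N$ labels that applies a uniform transposition has spectral gap $2/(N-1)$ [17]. Its Poincaré inequality states that
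$$\mathbb E\|\Phi-\mathbb E\Phi\|^2\le\frac1{2N}\sum_\tau\mathbb E\|\Phi^\tau-\Phi\|^2,$$
where the sum runs over all transpositions and the superscript denotes relabeling by $\tau$.

Let $I_\tau$ be the set of ordered pairs $(v,w)$ that contain a label moved by $\tau$. The matrices $M$ and $M^\tau$ agree outside $I_\tau$. By (4),
$$\|\Phi^\tau-\Phi\|\le\frac Ln\sum_{(v,w)\in I_\tau}(M_{vw}+M^\tau_{vw})\|y_{i(v)w}\| .$$
The weights sum to at most $8$, and each has expectation $2/N$. By Cauchy–Schwarz,
$$\mathbb E\|\Phi^\tau-\Phi\|^2\le\frac{16L^2}{n^2N}\sum_{(v,w)\in I_\tau}\|y_{i(v)w}\|^2 .$$
Each pair lies in at most $2N$ sets $I_\tau$, and $\sum_{v,w}\|y_{i(v)w}\|^2=kn^2R$. The variance is therefore at most $16L^2R/n$.

*Step 5: conclusion.* Together with (6), this bounds $\mathbb E\|\Phi-\nabla f(\bar x)\|^2$ by $22L^2R\,(L_c/(rL)+1/n)$. Smoothness and Lemma 2 also bound it by $L^2R/r$. It is thus at most $22\kappa L^2R$. Finally,
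$$\mathbb E\|\nabla f(\bar x^+)-\nabla f(\bar x)\|^2\le\frac{2L^2R}{nr}\le\kappa L^2R,$$
and $(\sqrt{22}+1)^2\le33$. ∎

**Proof of Theorem 1.** Dividing the losses by $L$ and multiplying $\gamma$ by $L$, we may assume $L=1$. Then $\gamma\le1/4000$ and $\beta=200\gamma\le1/20$. Put $\sigma_*^2=\sigma^2/(nH)$ and $\chi=m/(nr^2)$, so that $\chi\le\min\{1/8,m\kappa\}$.

Let $x^{t,0}=\hat\theta^t,\dots,x^{t,m}=\theta^{t+1}$ be the models during the exchanges of round $t$. Define $b^t$ and $z^t$ by
$$b^t=\frac1{nH}\sum_{i}\sum_{h<H}\nabla f_i(\tilde\theta_i^{t,h}),\qquad\bar\theta^{t+1}=\bar\theta^t-\gamma b^t+z^t .$$
By Assumption 2 and Lemma 2, $z^t$ has mean zero given the history before round $t$.

Write $[\![\,\cdot\,]\!]=\frac1T\sum_{t<T}\mathbb E[\,\cdot\,]$, let $G=G_T$, and set
$$X=[\![\mathsf V(\theta^t)]\!],\qquad A=[\![\mathsf V(a^t)]\!],\qquad R=[\![R(x^{t,m-1},a^t)]\!],$$
$$B=[\![\|b^t-\nabla f(\bar\theta^t)\|^2]\!],\qquad Z=[\![\|z^t\|^2]\!],\qquad D=[\![\|\bar\theta^{t+1}-\bar a^t\|^2]\!].$$
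All are finite, since gradients grow at most linearly and the noise has finite variance.

*Disagreement.* Lemma 2 and $\mathsf V(\theta^0)=0$ give $X\le R/r$. Given the history before the last exchange, $\theta_i^{t+1}-\bar\theta^{t+1}$ has mean zero. Hence
$$\mathbb E\mathsf V(a^{t+1})=(1-\beta)^2\mathbb E\mathsf V(a^t)+\beta^2\mathbb E\mathsf V(\theta^{t+1}).$$
Sum this over $t$ to bound $A$. The gradient noises and the $m$ changes of the average that make up $z^t$ are orthogonal in $L^2$. Thus
$$A\le\frac{\beta}{2-\beta}\cdot\frac Rr,\qquad Z\le\gamma^2\sigma_*^2+\frac{2m}{nr}A\le\gamma^2\sigma_*^2+\frac{2\beta\chi}{2-\beta}R.\tag{7}$$

*Local steps.* Let
$$U_t=\max_{h\le H}\frac1n\sum_i\mathbb E\Big\|\frac1H\sum_{h'<h}g_i^{t,h'}\Big\|^2,\qquad U=[\![U_t]\!].$$
Then $\frac1n\sum_i\mathbb E\|\tilde\theta_i^{t,h}-\theta_i^t\|^2\le\alpha^2\gamma^2U_t$. Split each $g_i^{t,h}$ into $\nabla f_i(\theta_i^t)$, a gradient difference and noise. This gives
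$$U_t\le\frac3n\sum_i\mathbb E\|\nabla f_i(\theta_i^t)\|^2+3\gamma^2U_t+\frac{3\sigma^2}H .$$
By Assumptions 1 and 3, $\frac1n\sum_i\|\nabla f_i(\theta_i^t)\|^2\le2\mathsf V(\theta^t)+2\|\nabla f(\bar\theta^t)\|^2+2\zeta^2$. It follows that $U\le8(X+G+\nu^2)$.

Compare $b^t$ with $\frac1n\sum_i\nabla f_i(\theta_i^t)$. The latter equals $\nabla f(\bar\theta^t)$ for $t=0$. For $t\ge1$, apply Lemma 3 to the last exchange of round $t-1$. We obtain
$$B\le2\alpha^2\gamma^2U+66\kappa R\le16\alpha^2\gamma^2(G+\nu^2)+(8\alpha^2\gamma^2+66\kappa)R.\tag{8}$$

*Anchor lag.* The update of the anchors gives
$$\bar\theta^{t+1}-\bar a^t=\sum_{t'\le t}(1-\beta)^{t-t'}(-\gamma b^{t'}+z^{t'}).$$
Use Cauchy–Schwarz for the terms $b^{t'}$, orthogonality for the terms $z^{t'}$, and $[\![\|b^t\|^2]\!]\le2(G+B)$. With (7),
$$D\le\frac{4\gamma^2}{\beta^2}(G+B)+\frac{2Z}{\beta(2-\beta)}\le10^{-4}(G+B)+\frac{\gamma\sigma_*^2}{100}+0.132\,R.\tag{9}$$

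*Contraction.* The averages $\bar x^{t,l}$ form a martingale in $l$. Hence $\mathbb E\|\bar x^{t,l}-\bar a^t\|^2\le\mathbb E\|\bar\theta^{t+1}-\bar a^t\|^2$, and
$$[\![R(x^{t,l},a^t)]\!]\le[\![\mathsf V(x^{t,l})]\!]+A+D.$$
Iterate Lemma 2, using $\sum_{l\ge0}r^{-l}\le2$ and Young's inequality for $\mathsf V(\hat\theta^t)$:
$$R\le r^{1-m}\Big(\frac98X+9\gamma^2U\Big)+2A+2D.$$
After substituting the bounds on $X,U,A,D$, the coefficient of $R$ on the right is at most $\frac9{16}+36\gamma^2+0.026+0.264<\frac78$. Rearranging gives
$$R\le\frac{G+B}{600}+576\,r^{1-m}\gamma^2\nu^2+\gamma\sigma_*^2.\tag{10}$$

*Descent.* Smoothness gives
$$\mathbb Ef(\bar\theta^{t+1})\le\mathbb E\big[f(\bar\theta^t)-\gamma\langle\nabla f(\bar\theta^t),b^t\rangle+\gamma^2\|b^t\|^2+\|z^t\|^2\big].$$
Expand the inner product by polarization, use $\gamma\le1/2$, and sum over $t$. This yields $G\le2F_0/(\gamma T)+B+2Z/\gamma$. By (7) and (8),
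$$G+B\le\frac{2F_0}{\gamma T}+2\gamma\sigma_*^2+32\alpha^2\gamma^2(G+\nu^2)+KR,$$
where $K=16\alpha^2\gamma^2+132\kappa+420\chi$. We have $K\le120$ and $K=O(\alpha^2+m\kappa)$.

Insert (10). The terms in $G$ and $B$ on the right total at most $(G+B)/4$, so
$$G=O\Big(\frac{F_0}{\gamma T}+\gamma\sigma_*^2+\kappa_*\gamma^2\nu^2\Big).$$
Restoring $L$ proves the first claim. The others follow by choosing
$$\gamma=\min\Big\{\frac1{4000L},\ \sqrt{\frac{nHF_0}{L\sigma^2T}},\ \Big(\frac{F_0}{\kappa_*L^2\nu^2T}\Big)^{1/3}\Big\},$$
where terms with a zero denominator are omitted. ∎

### A.3 Proof of Proposition 2

We use the following consequence of [18, Theorem 2.2]. Sample a fixed number of matrices uniformly without replacement from a finite family of positive semidefinite $d\times d$ matrices of norm at most $\mu$. Their sum $Y$ satisfies $\mathbb P(\|Y\|\ge t)\le d\,2^{-t/\mu}$ for $t\ge2e\|\mathbb EY\|$.

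Fix $i$ and two chunks, and let $P$ project onto their union. Then $Y=C_i^{1/2}PC_i^{1/2}$ is such a sum, of $2d/k$ rank-one matrices whose norms are diagonal entries of $C_i$. We have $\|Y\|=\|PC_iP\|$ and $\|\mathbb EY\|\le2L/k$. Since $4e<11$, a union bound over fewer than $nk^2$ choices proves the claim. ∎

### A.4 Proof of Theorem 2

*The instance.* Let $u$ have one entry $q^{-1/2}$ in each of the first $q$ chunks, and zeros elsewhere. Let $u'$ be a standard basis vector outside its support. Define $\phi$ by $\phi(0)=0$ and $\phi'(x)=\frac L4(3x+|x|)$. Set
$$f_i(\theta)=\phi(\langle u,\theta\rangle)+\frac\lambda2\langle u',\theta\rangle^2,\qquad\lambda=\min\Big\{L,\frac1{2\gamma T}\Big\},\qquad\theta^0=\sqrt{2F_0/\lambda}\;u'.$$
The gradient noise is $\sigma u$ times an independent standard Gaussian. Assumptions 1–3 hold with $\zeta=0$. With $S_i=\frac{3L}4uu^\top+\lambda u'u'^\top$, the left side of (3) is at most $\frac L4\langle u,h\rangle^2\le\frac L{2q}\|h\|^2$.

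*Small stepsizes.* Both aggregation rules preserve the average in expectation. For $t<T$, this gives
$$\mathbb E\langle u',\nabla f(\bar\theta^t)\rangle=(1-\gamma\lambda)^t\sqrt{2\lambda F_0}\ge\tfrac12\sqrt{2\lambda F_0}.$$
Hence $G_T\ge\lambda F_0/2$. If $\gamma LT\le1$, then $G_T\ge LF_0/4$ and we are done. From now on $\gamma LT>1$, so
$$G_T\ge\frac{F_0}{4\gamma T}.\tag{11}$$

*Fluctuations.* Put $x_i^t=\langle u,\theta_i^t\rangle$. Given the past and the current graph, $x_i^{t+1}$ is Gaussian with standard deviation $\gamma\sigma\|p_i\|$, where $p_{ij}$ is the weight that node $i$ gives to the noise of node $j$. In case (b), $\|p_i\|\ge(r+1)^{-1/2}$.

In case (a), $p_{ij}=\frac1q\sum_{v\in\mathcal V_i}\sum_{s\le q}M_{v,(j,s)}$. All terms are nonnegative, and the off-diagonal entries of $M$ lie in $\{0,\omega\}$. Therefore
$$\|p_i\|^2\ge\frac\omega qY,\qquad Y=\frac1q\sum_{v\in\mathcal V_i}\ \sum_{w\in([n]\times[q])\setminus\{v\}}M_{vw}.$$
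Here $\mathbb EY=1-1/N\ge3/4$, and Lemma 1 gives $\operatorname{Var}Y\le2/(qr)\le1$. By Hölder's inequality, $\mathbb E\sqrt Y\ge(\mathbb EY)^{3/2}(\mathbb EY^2)^{-1/2}\ge0.45$.

Since $\omega\ge3/(4r)$, we conclude that $\mathbb E|x_i^t|\ge\varepsilon$ for all $t\ge1$. Here $\varepsilon=c_1\gamma\sigma/\sqrt{qr}$ in case (a) and $\varepsilon=c_1\gamma\sigma/\sqrt r$ in case (b), for an absolute $c_1>0$.

*Bias.* Let $y_t=\mathbb E\bar x^t$. Then $y_0=y_1=0$, and for $t\ge1$,
$$y_{t+1}\le\Big(1-\frac{3\gamma L}4\Big)y_t-\frac{\gamma L}4\varepsilon .$$
If $\gamma L\le1$, then for $t\ge T/2$,
$$y_t\le-\frac\varepsilon3\Big(1-\big(1-\tfrac34\gamma L\big)^{t-1}\Big)\le-\frac\varepsilon3\big(1-e^{-3/16}\big).$$
If $\gamma L>1$, the recursion gives $|y_t|+|y_{t+1}|\ge\varepsilon/4$ for every $t\ge1$.

Since $|\phi'(x)|\ge L|x|/2$, both cases yield $G_T\ge c_2L^2\varepsilon^2$ for an absolute $c_2>0$. Combining this with (11),
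$$G_T\ge\Big(\frac{F_0}{4\gamma T}\Big)^{2/3}\big(c_2L^2\varepsilon^2\big)^{1/3}.$$
The stepsize cancels, which proves (a) and (b). ∎
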